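# How Fast Must the Smoothing Parameter Vanish? Exact Thresholds for Gradient-Free Proximal Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-free proximal methods replace gradients by central differences with a smoothing parameter $\mu_t$. Huang et al. (2019) bound the gradient mapping at a randomly drawn iterate, and run their methods with $\mu_t=1/\sqrt{dt}$. We ask for which schedules the gradient mapping of the iterates themselves tends to zero. For losses with Lipschitz gradients in dimension $d\ge3$, this is guaranteed if and only if $\sum_t\mu_t^2<\infty$. With any other schedule, including $1/\sqrt{dt}$, the method can start at a global minimizer of a coercive function and reach a steep region infinitely often. In dimension $d\le2$, every vanishing schedule works for bounded runs of the deterministic method. For losses with $\alpha$-Hölder Hessians and $d>2+\alpha$, the exact condition is $\sum_t\mu_t^{2+2\alpha}<\infty$. Finally, a convex regularizer removes the protection that Sard's theorem gives to very smooth losses: for $d\ge8$, the condition $\sum_t\mu_t^4<\infty$ is necessary even for a quartic polynomial loss. In all our counterexamples, the only errors are the actual finite-difference errors of the loss.

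## 1. Introduction

Proximal methods are a standard tool for regularized learning problems of the form
$$\min_{x\in\mathbb R^d}F(x)=f(x)+\psi(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
where the $f_i$ are smooth and possibly nonconvex, and $\psi$ is convex. For black-box losses, Huang et al. (2019) introduced ZO-ProxSVRG and ZO-ProxSAGA. Their best rates use the coordinate smoothing gradient estimator (CooSGE), which takes a central difference of radius $\mu$ along each axis.

Those rates concern a randomly drawn iterate, with $\mu$ tuned to the horizon. Their classification experiments instead decrease $\mu$ during the run. This raises a question:

> For which schedules $\mu_t\downarrow0$ does the gradient mapping at $x_t$ tend to zero?

The CooSGE converges uniformly to the gradient, so one might expect every schedule to work. The usual descent argument asks for more, namely square-summable errors. That requirement could be an artifact of the proof, because finite-difference errors are not chosen by an adversary. One fixed function determines them at every point and every radius. We show that the requirement is nevertheless exact.

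**Table 1.** Conditions on $\mu_t\downarrow0$ under which the gradient mapping vanishes along all bounded runs of ZO-ProxGD.

| Loss | Regularizer | Dimension | Condition | Theorems |
|---|---|---|---|---|
| Lipschitz gradient | any convex | $d\le2$ | none | 2 |
| Lipschitz gradient | zero, or any convex | $d\ge3$ | iff $\sum\mu_t^2<\infty$ | 1, 3 |
| $\alpha$-Hölder Hessian | zero, or any convex | $d>2+\alpha$ | iff $\sum\mu_t^{2+2\alpha}<\infty$ | 1, 3 |
| $C^\infty$ | zero | any | none | 2 |
| $C^\infty$ | any convex | $d\ge8$ | iff $\sum\mu_t^4<\infty$ | 1, 4 |

### Main Contributions

- We prove that summability is necessary for every nonincreasing schedule and every smoothness class between Lipschitz gradient and Lipschitz Hessian. The failure needs no regularizer, and it occurs from every starting point in a sublevel set.
- The dimensions in which we prove this unregularized failure are the smallest possible.
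- With a convex regularizer, we show that the condition $\sum\mu_t^4<\infty$ cannot be relaxed by assuming more smoothness of the loss.

The matching positive results adapt known arguments. The necessity results are the new part.

## 2. Related Works

Central-difference descent goes back to Kiefer and Wolfowitz (1952). Huang et al. (2019) combined it with the proximal variance reduction of Reddi et al. (2016). Ji et al. (2019) removed the dimension from the step size, and Zhang and Tang (2026) gave an incremental framework with varying radii. Square-summable radii appear as a sufficient condition in Tang, Zhang and Li (2021). These works prove upper bounds only.

A second line of work replaces summability by a Sard-type hypothesis. Vanishing bias is harmless when the objective has enough derivatives relative to the dimension (Benaïm 1999; Tadić and Doucet 2017) or is semialgebraic (Bolte et al. 2024).

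The closest negative results descend from Whitney's (1935) function, which is nonconstant on an arc of critical points. Hurley (1995) showed that a gradient flow can have noncritical chain-recurrent points, so arbitrarily small *freely chosen* perturbations can create cycles. Ríos-Zertuche (2022) used a Whitney-type construction against the subgradient method. Our height function is Whitney's idea, and closing his arc into a loop is the idea behind such recurrence. Our contribution is to make the function's own finite differences drive the iterates around the loop, at the fastest order that the descent inequality allows. To our knowledge, no necessary and sufficient condition on the schedule was known in this nonconvex setting.

## 3. Zeroth-Order Proximal Methods Revisited

The CooSGE of a function $h$ is
$$\hat\nabla_\mu h(x)=\sum_{j=1}^d\frac{h(x+\mu e_j)-h(x-\mu e_j)}{2\mu}\,e_j .$$
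A *schedule* is a positive nonincreasing sequence $\mu_t\to0$. Put $h_i^t=\hat\nabla_{\mu_t}f_i(x_t)$, and let $\mathcal I_t$ consist of $b\le n$ independent uniform indices. All three methods take the step
$$x_{t+1}=\mathrm{Prox}_{\eta\psi}(x_t-\eta\hat v_t),\qquad \hat v_t=\frac1b\sum_{i\in\mathcal I_t}(h_i^t-y_i^t)+\frac1n\sum_{i=1}^ny_i^t .$$
They differ in the reference vectors $y_i^t$:

- **ZO-ProxGD:** $y_i^t=h_i^t$.
- **ZO-ProxSVRG**, with epoch length $m$: $y_i^t=h_i^{m\lfloor t/m\rfloor}$.
- **ZO-ProxSAGA:** $y_i^0=h_i^0$. Afterwards, $y_i^{t+1}=h_i^t$ if $i\in\mathcal I_t$, and $y_i^{t+1}=y_i^t$ otherwise.

The three methods coincide when $n=1$. When all $f_i$ are equal, ZO-ProxSVRG coincides with ZO-ProxGD for every $n,b,m$.

## 4. A New Drift Mechanism for the CooSGE

Take polar coordinates $(r,\varphi)$ about the line $\mathbb R(1,1,1)\subset\mathbb R^3$, with $\varphi=0$ pointing toward $e_1$. For $0<\beta<1$, the function $r^2(1-\beta\cos3\varphi)$ is minimized on this line. Its CooSGE there equals $-\frac23\beta\mu(1,1,1)$. The method therefore drifts along the floor of a flat valley, in the same direction for every $\mu$.

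We need this effect in almost all directions and for each exponent $s\in[2,3]$. Let $V$ be a compact set of unit vectors containing none of the vectors
$$\pm e_j,\qquad(\pm e_j\pm e_k)/\sqrt2\quad(j\ne k).\tag{2}$$
Write $\Pi_v$ for the orthogonal projection onto $v^\perp$, and $R=(\mu^2+|y|^2)^{1/2}$.

**Lemma 1.** There exist

- a function $H(v,y)$ on $S^{d-1}\times\mathbb R^d$, smooth for $y\ne0$ and positively homogeneous of degree $s$ in $y$, with $\frac12|y|^s\le H\le\frac32|y|^s$;
- a vector field $\ell(v)$, smooth near $V$, with $\langle\ell(v),v\rangle=1$;
- constants $A,c>0$,

such that $H_v(x):=H(v,\Pi_vx)$ satisfies
$$\big\langle Ay/R-\ell(v),\ \hat\nabla_\mu H_v(y)\big\rangle\ge cR^{s-1}\qquad(v\in V,\ y\perp v,\ \mu>0).$$

Next, let $\gamma(\theta)$ be a smooth embedded curve, parametrized by arclength, with tangent $v(\theta)\in V$. Call it *$w$-regular* if $|v'|\le1/w$, $|v''|\le1/w^2$, and every point at distance less than $w$ has a unique nearest point on it. For such a point write $x=\gamma(\theta)+y$, where $\gamma(\theta)$ is the nearest point, and define
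$$Q_\gamma(x)=H(v(\theta),y),\qquad \Lambda_\mu(x)=\theta+\langle\ell(v(\theta)),y\rangle-AR .$$
On a closed curve, $\theta$ is continued along each step.

**Lemma 2.** There are $\epsilon_0,c>0$, depending only on the data of Lemma 1, with the following property. Suppose $\gamma$ is $w$-regular with $w\le1$, and
$$R\le\epsilon_0w,\qquad\eta\le\epsilon_0,\qquad|\zeta|\le\epsilon_0R^{s-1}.$$
Then
$$\Lambda_\mu\big(x-\eta(\hat\nabla_\mu Q_\gamma(x)+\zeta)\big)\ge\Lambda_\mu(x)+c\eta R^{s-1}.$$

**Remark 1.** The function $\Lambda_\mu$ measures progress along the curve, and decreasing $\mu$ only increases it. We will bend the valley into a fractal loop whose length at resolution $\mu$ is of order $\mu^{1-s}$. At speed $\eta\mu^{s-1}$, one step covers a fraction $\eta\mu^{2s-2}$ of the loop. This is where the threshold comes from.

## 5. Convergence Analysis

**Assumption 1.** Each $f_i$ belongs to $\mathcal S_s$ for a given $s\in[2,3]\cup\{\infty\}$. This means that $\nabla f_i$ is bounded and $L$-Lipschitz. If $2<s\le3$, the Hessian is also $(s-2)$-Hölder. If $s=\infty$, all derivatives of positive order exist and are bounded. We write $\bar s=\min(s,3)$.

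**Assumption 2.** The function $\psi$ is proper, closed and convex, $x_0\in\operatorname{dom}\psi$, and $\inf F>-\infty$.

The class $\mathcal S_2$ is the class of losses in Huang et al. (2019). Stationarity is measured by the gradient mapping
$$g_\eta(x)=\frac1\eta\big(x-\mathrm{Prox}_{\eta\psi}(x-\eta\nabla f(x))\big).$$

**Definition 1.** A schedule is *admissible* for a method and a class of problems if, for every problem in the class and every start, $g_\eta(x_t)\to0$ almost surely on the event that $(x_t)$ is bounded.

### 5.1 Sufficient Conditions

**Theorem 1.** Let $\kappa=0$ for ZO-ProxGD, $\kappa=m^2/b$ for ZO-ProxSVRG, and $\kappa=16n^2/b^3$ for ZO-ProxSAGA. Suppose that
$$\eta L+2\kappa\eta^2L^2<1.\tag{3}$$
If $\sum_t\mu_t^{2\bar s-2}<\infty$, then $\sum_t\mathbb E|g_\eta(x_t)|^2<\infty$. In particular, $g_\eta(x_t)\to0$ almost surely.

**Theorem 2.** Suppose that $d\le2$, or that $\psi=0$ and $d\le s$. Then every schedule is admissible for ZO-ProxGD with $\eta L<1$, and for ZO-ProxSVRG with $\eta L+8m^2\eta^2L^2<1$.

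**Remark 2.** Theorem 1 follows the analyses of Reddi et al. (2016) and Ji et al. (2019). Theorem 2 combines the level-crossing argument of stochastic approximation with the sharp Sard theorem of Bates (1993).

### 5.2 Necessary Conditions

**Theorem 3.** Let $s\in[2,3]$, $d>s$, and $\eta,L>0$. Let $(\mu_t)$ be any schedule with $\sum_t\mu_t^{2s-2}=\infty$. There are a coercive $f\in\mathcal S_s$ with $\min f=0$ and a constant $c>0$ with the following property. For $\psi=0$ and every $x_0$ with $f(x_0)\le c$, the ZO-ProxGD iterates are bounded, and
$$f(x_t)\ge c\quad\text{and}\quad|\nabla f(x_t)|\ge c\qquad\text{for infinitely many }t.$$
There is also a single pair $(f,c)$ for which this conclusion holds for arbitrarily small constant radii $\mu_t\equiv\mu$.

**Remark 3.** The counterexamples for different schedules are rescalings of one function. By the last assertion, the asymptotic error of the fixed-radius method need not tend to zero with $\mu$. By Theorem 2, the condition $d>s$ cannot be weakened.

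**Theorem 4.** Let $d\ge8$ and $\eta L\le1$. Let $(\mu_t)$ be any schedule with $\sum_t\mu_t^4=\infty$. There are $f\in\mathcal S_\infty$, a closed convex $\psi$ with compact domain, and $x_0\in\operatorname{dom}\psi$ such that ZO-ProxGD satisfies $\limsup_t|g_\eta(x_t)|>0$. Within distance $\mu_0$ of $\operatorname{dom}\psi$, the loss $f$ equals a polynomial of degree four.

**Corollary 1.** Consider either $s\in[2,3]$ with $d>s$, or $s=\infty$ with $d\ge8$, and allow all regularizers of Assumption 2. Under (3), a schedule is admissible for ZO-ProxGD or ZO-ProxSVRG if and only if
$$\sum_t\mu_t^{2\bar s-2}<\infty .$$
For ZO-ProxSAGA, the condition is sufficient for every $n$ and necessary already for $n=1$.

The corollary follows from Theorems 1, 3 and 4 by taking identical components. The remaining proofs are in the supplementary material.

## 6. The Schedule Used in the Experiments

We report no numerical experiments, but the theorems settle the status of $\mu_t=1/\sqrt{dt}$. Under the assumptions of Huang et al. (2019), this schedule is not admissible in any dimension $d\ge3$. This does not contradict their bounds for a randomly drawn iterate.

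For their sigmoid loss, which lies in $\mathcal S_\infty$, the same schedule gives almost sure convergence of the gradient mapping under (3). A schedule of order $1/(\sqrt t\log t)$ is admissible on all of $\mathcal S_2$.

## 7. Conclusions

The summability conditions produced by the descent argument are exact for central differences. Dimension at most two removes them. High smoothness removes them when there is no regularizer, but not when there is a general convex one.

We do not know the least dimension in Theorem 4, or the threshold for general $\psi$ when $s=d=3$. We also leave open whether the conclusion of Theorem 2 extends to ZO-ProxSAGA.

# Supplementary Materials

**Notations.** $B(z,r)$ is a closed ball and $B_r=B(0,r)$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Auxiliary symbols are local to their subsection.

The $j$th component of $\hat\nabla_\mu h(x)$ is the mean of $\partial_jh$ over the segment $[x-\mu e_j,x+\mu e_j]$. When $s>2$, the linear Taylor term of $\partial_jh$ has mean zero on this segment. Hence, for $h\in\mathcal S_s$,
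$$|\hat\nabla_\mu h(x)-\nabla h(x)|\le C\mu^{\bar s-1}.\tag{4}$$

## A.1 Analysis of the Sufficient Conditions

Put $\Delta_t=x_{t+1}-x_t$ and $\xi_t=\hat v_t-\nabla f(x_t)$. We have $-\hat v_t-\Delta_t/\eta\in\partial\psi(x_{t+1})$. The subgradient inequality, $L$-smoothness and Young's inequality give
$$F(x_{t+1})\le F(x_t)-\frac{1-\eta L}{2\eta}|\Delta_t|^2+\frac\eta2|\xi_t|^2.\tag{5}$$
Nonexpansiveness of the proximal map gives
$$|g_\eta(x_t)|\le|\Delta_t|/\eta+|\xi_t|.\tag{6}$$

**Proof of Theorem 1.** Let $\varepsilon_t=C\mu_t^{\bar s-1}$ be the bound in (4), and set
$$X_t^2=\frac1n\sum_i\mathbb E|h_i^t-y_i^t|^2,\qquad q_t^2=\frac1n\sum_i\mathbb E|h_i^{t+1}-h_i^t|^2 .$$
Then $\mathbb E|\xi_t|^2\le X_t^2/b+\varepsilon_t^2$ and $q_t^2\le2L^2\mathbb E|\Delta_t|^2+8\varepsilon_t^2$.

For ZO-ProxGD, $X_t=0$. For ZO-ProxSVRG, $X_t$ is at most the sum of the earlier $q_j$ in the current epoch. For ZO-ProxSAGA, each index is refreshed with probability $p=1-(1-1/n)^b\ge b/(2n)$. Thus $X_0=0$ and $X_{t+1}\le\sqrt{1-p}\,X_t+q_t$, where $1-\sqrt{1-p}\ge b/(4n)$.

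In each case, Young's convolution inequality gives $\sum_{t<T}X_t^2/b\le\kappa\sum_{t<T}q_t^2$. Therefore
$$\sum_{t<T}\mathbb E|\xi_t|^2\le2\kappa L^2\sum_{t<T}\mathbb E|\Delta_t|^2+(8\kappa+1)\sum_{t<T}\varepsilon_t^2 .$$
Summing (5) and using (3) shows that $\sum\mathbb E|\Delta_t|^2<\infty$. Then $\sum\mathbb E|\xi_t|^2<\infty$, and (6) finishes the proof. ∎

**Proof of Theorem 2.** Bates (1993) proved that the critical values of a $C^{d-1,1}$ function on $\mathbb R^d$, $d\ge2$, form a null set. For $d=1$ the same holds for $C^1$ functions. This covers the case $\psi=0$, $d\le s$.

For general $\psi$, the function $F+\frac L2|\cdot|^2$ is convex. So the Moreau envelope $x\mapsto\min_y\{F(y)+L|x-y|^2\}$ is $C^{1,1}$. At any point where $0\in\nabla f+\partial\psi$, the envelope has zero gradient and equals $F$. Hence the critical values of $F$ also form a null set when $d\le2$.

Fix a bounded run and divide it into epochs, taking $m=1$ for ZO-ProxGD. Let $F_k$ be the objective at the start of epoch $k$, and let $D_k=\sum|\Delta_t|^2$ over that epoch. For ZO-ProxGD, $\xi_t\to0$. For ZO-ProxSVRG and any mini-batches, $|\xi_t|\le2L\sqrt{mD_k}+o(1)$. By (5) and the step-size condition,
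$$F_{k+1}\le F_k-cD_k+o(1).\tag{7}$$
The subgradients $-\hat v_t-\Delta_t/\eta$ are bounded, so $(F_k)$ is bounded.

Suppose $(F_k)$ does not converge. Choose a noncritical value $a$ strictly between its lower and upper limits. Then $F_k\le a<F_{k+1}$ for infinitely many $k$. Along these $k$, (7) gives $D_k\to0$ and $F_{k+1}\to a$.

Pass to a subsequence on which the endpoints of these epochs converge to some $\bar x$. The corresponding subgradients of $\psi$ converge to $-\nabla f(\bar x)$, so $\bar x$ is critical. Lower semicontinuity and the subgradient inequality give $F(\bar x)=a$, a contradiction.

So $(F_k)$ converges. Then $D_k\to0$ by (7), and $g_\eta(x_t)\to0$ by (6). ∎

## A.2 Analysis of the Drift

**Proof of Lemma 1.** Put $a_j=\Pi_ve_j$. The lengths $|a_j|$ are bounded below on $V$. We first find a smooth function $\omega(v,u)$ on $S^{d-1}\times S^{d-1}$, odd in $u$, such that
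$$\sum_jv_j|a_j|^2\,\omega(v,a_j/|a_j|)\le-1\qquad(v\in V).\tag{8}$$

Fix $v\in V$. If $v$ has at least three nonzero coordinates, no two of the $a_j$ are parallel. The values of an odd function at the points $a_j/|a_j|$ can then be prescribed freely.

Otherwise $v=pe_j+qe_k$ with $pq\ne0$ and $|p|\ne|q|$. For $u=qe_j-pe_k$ we have $a_j=qu$ and $a_k=-pu$. The sum in (8) is then $pq(|q|-|p|)\,\omega(v,u)$.

In both cases, some smooth odd function makes the sum at most $-2$ at $v$, and hence at most $-1$ near $v$. A partition of unity in $v$ gives (8).

Now define
$$H(v,y)=|y|^s\big(1+\beta\omega(v,y/|y|)\big),\qquad \ell_j(v)=\frac{v_j|a_j|^{2-s}}{\sum_kv_k^2|a_k|^{2-s}},$$
with $\beta>0$ to be chosen. By homogeneity we may take $\mu=1$. Write $\hat\nabla_1H_v(y)=G^0+\beta G^1$, according to the two terms of $H$.

*The term $G^0$.* We have $|y\pm a_j|^2=q_j\pm2y_j$, where $q_j=|y|^2+|a_j|^2\asymp R^2$. Hence
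$$G_j^0=k_jy_j,\qquad k_j=\frac s2\int_{-1}^1(q_j+2\tau y_j)^{s/2-1}\,d\tau\asymp R^{s-2}.$$
This gives $\langle y,G^0\rangle\ge cR^{s-2}|y|^2$.

For $|y|\le1$ we have $k_j=s|a_j|^{s-2}+O(|y|)$. The linear part of $\langle\ell,G^0\rangle$ is therefore a multiple of $\langle v,y\rangle=0$. Together with $|G^0|\le CR^{s-1}$, this gives $|\langle\ell,G^0\rangle|\le CR^{s-3}|y|^2$ for all $y\perp v$. Fix $A$ so large that
$$\langle Ay/R-\ell,G^0\rangle\ge R^{s-3}|y|^2 .$$

*The term $G^1$.* At $y=0$ we have $G_j^1=|a_j|^s\omega(v,a_j/|a_j|)$. So $-\langle\ell,G^1\rangle\ge c_1>0$ there, by (8). Moreover, $G^1$ is Lipschitz on $|y|\le1$, and $|G^1|\le CR^{s-1}$ everywhere. Hence
$$\langle Ay/R-\ell,G^1\rangle\ge R^{s-1}(c_1-C_1|y|/R).$$

With $\tau=|y|/R$, the total is at least
$$R^{s-1}(\tau^2-\beta C_1\tau+\beta c_1)\ge R^{s-1}(\beta c_1-\beta^2C_1^2/4).$$
Choose $\beta$ so small that the last bracket is positive and $\beta|\omega|\le\frac12$. ∎

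**Proof of Lemma 2.** On the tube $|y|\le w/2$, we have $\nabla\theta=v/(1-\langle y,v'\rangle)$. Consequently
$$\nabla\theta=v+O(|y|/w),\qquad Dy=\Pi_v+O(|y|/w),\qquad |D^2\theta|+|D^2y|\le C/w .$$
Since $v+\Pi_v\ell=\ell$, it follows that
$$\nabla\Lambda_\mu=\ell-Ay/R+O(R/w),\qquad|D^2\Lambda_\mu|\le C/R.\tag{9}$$

Let $p$ be the nearest point to $x$ on $\gamma$, and let $v$ be the tangent there. On $B(p,2R)$:

- the tangent at the nearest point is $v+O(R/w)$;
- the normal coordinate is $\Pi_v(\cdot-p)+O(R^2/w)$;
- the derivative of the normal coordinate is $\Pi_v+O(R/w)$.

Since $s\ge2$, the map $\nabla_yH$ is $CR^{s-2}$-Lipschitz in $y$ and $CR^{s-1}$-Lipschitz in $v$ on this range. Also $|\partial_vH|\le CR^s$. Thus the gradients of $Q_\gamma$ and $H_v(\cdot-p)$ differ by $O(R^s/w)$ on the ball. Averaging over the coordinate segments gives
$$\hat\nabla_\mu Q_\gamma(x)=\hat\nabla_\mu H_v(y)+O(R^s/w).$$

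The step has length at most $C\eta R^{s-1}\le R/2$. By (9), Lemma 1 and Taylor's formula, $\Lambda_\mu$ increases by at least
$$\eta R^{s-1}\big(c-CR/w-C\epsilon_0-C\eta R^{s-2}\big).$$
For small $\epsilon_0$, the bracket is at least $c/2$. ∎

## A.3 Analysis of the Unregularized Counterexample

The counterexample has the form $P+\epsilon W$. The valley $P$ vanishes on a fractal loop and drives the iterates along it. The height $W$ rises from $0$ to $1$ along an arc of critical points in the loop, and falls back along a straight segment.

### The building block

Since $d>s$, we can fix $\lambda\le1/20$ and $M>\lambda^{-s}$ disjoint balls $B(z_i,3\lambda)\subset B_{1/4}$. Fix a unit vector $v_0$.

Place disjoint ellipsoids $E_1,\dots,E_M\subset B_{1/4}$, with centers in this order on the axis $\mathbb Rv_0$. Each is a ball of radius $3\lambda$ compressed only in the direction $v_0$. Shrink them to tiny balls, move these without collisions to the points $z_i$, and expand them to $B(z_i,3\lambda)$.

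An isotopy of a compact submanifold of an open ball extends to a compactly supported ambient isotopy (Hirsch 1976, Chapter 8). We obtain a diffeomorphism $\Phi$ of $\mathbb R^d$ that is the identity outside $B_{1/3}$. It maps each $E_i$ onto $B(z_i,3\lambda)$ by a stretch along $v_0$ and a translation. The curve $\Gamma_*=\Phi(\mathbb Rv_0)$ meets each of these balls exactly in its diameter in the direction $v_0$.

Also fix a smooth embedded closed curve $\Gamma_0$ containing the oriented segment $[-30v_0,30v_0]$. Choose it at a large enough scale to satisfy the metric conditions of $10$-regularity.

The tangents of $\Gamma_*$ and $\Gamma_0$ form a compact null subset $V$ of $S^{d-1}$, because $d\ge3$. After a generic rotation of the whole configuration, $V$ avoids the finite set (2). Apply Lemma 1 to this $V$, and write $H_0=H_{v_0}$.

**Lemma 3.** There are $P_*:\mathbb R^d\to[0,\infty)$ and $c_*\in(0,1/8]$ such that:

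(a) $P_*=H_0$ outside $B_{1/2}$, and $P_*=H_0(\cdot-z_i)$ on $B(z_i,2\lambda)$;

(b) $\Gamma_*$ is $c_*$-regular, and $P_*=Q_{\Gamma_*}$ within distance $c_*$ of $\Gamma_*$;

(c) off $\Gamma_*$, the function $P_*$ is smooth, positive, and has no critical point.

**Proof.** The function $Q^0=H_0\circ\Phi^{-1}$ satisfies (c). It also satisfies (a), with radii $1/3$ and $3\lambda$. Let $Q^1=Q_{\Gamma_*}$, and write $y=r\hat y$ with $|\hat y|=1$ in a thin tube around $\Gamma_*$.

In this tube, $\Pi_{v_0}\Phi^{-1}$ equals $r$ times a nonvanishing function of $(\theta,\hat y,r)$ that is smooth up to $r=0$. Hence, uniformly,
$$r\partial_r\log Q^0=s+O(r),\qquad r\partial_r\log Q^1=s,\qquad|\log(Q^1/Q^0)|\le C .$$
Take a cutoff $\chi(r)\in[0,1]$ that equals $1$ near zero and $0$ for $r\ge r_*$. By cutting off slowly in $\log r$, we can make $|r\chi'|$ as small as we wish. Set $P_*=(Q^1)^\chi(Q^0)^{1-\chi}$.

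For small $r_*$ we get $r\partial_r\log P_*\ge1$ on $0<r\le r_*$, which proves (c). We also have $Q^0=Q^1$ on the parts of this tube outside $B_{1/2}$ or inside a ball $B(z_i,2\lambda)$, which proves (a). Property (b) holds for small $c_*$. ∎

### The valley

Let $J$ be a large integer, fixed later, and put $\vartheta=(M\lambda^s)^{-J/s}$. Note that $\vartheta\to0$ as $J\to\infty$. From now on, **constants depend on $J$ only when they carry the subscript $J$.**

Call the levels $k=J,2J,\dots$ *marked*. Put $r_0=\rho_0=1$, and for $k\ge1$,
$$\rho_k=\lambda r_{k-1},\qquad r_k=\begin{cases}\vartheta\rho_k&\text{if $k$ is marked},\\ \rho_k&\text{otherwise.}\end{cases}$$
Then $r_k^s=M^{-k}$ at marked levels, and $c_JM^{-k}\le r_k^s\le C_JM^{-k}$ at all levels.

Define centers by $Z_0=\{0\}$ and $Z_{k+1}=\{z+r_kz_i:z\in Z_k,\ i\le M\}$. For $z\in Z_k$, call $B(z,r_k)$ a *$k$-cell* and $B(z,r_k/2)$ its *half cell*. The balls $B(z,2\rho_k)$, $z\in Z_k$, are disjoint.

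Let $\Omega$ be the open tube of radius $5$ around $\Gamma_0$, and put $P_0=Q_{\Gamma_0}$ on $\Omega$. Obtain $\Gamma_{k+1}$ and $P_{k+1}$ from $\Gamma_k$ and $P_k$ by substituting
$$z+r_k\Gamma_*\qquad\text{and}\qquad r_k^sP_*\big((x-z)/r_k\big)$$
inside each $k$-cell. By induction and Lemma 3(a), on $B(z,2\rho_k)$ the curve $\Gamma_k$ is straight and $P_k=H_0(\cdot-z)$. All later changes occur inside the half $k$-cells.

The increments $P_{k+1}-P_k$ are $O(r_k^s)$, and their gradients are $O(r_k^{s-1})$. So $P_k\to P$ in $C^1$, and $\Gamma_k\to\Gamma$ in Hausdorff distance. Put $\delta=\operatorname{dist}(\cdot,\Gamma)$.

**Lemma 4.**

(a) $P$ and $\nabla P$ vanish on $\Gamma$. On $\Omega\setminus\Gamma$, the function $P$ is smooth and
$$P\asymp\delta^s,\qquad|\nabla P|\asymp\delta^{s-1},\qquad|D^jP|\le C\delta^{s-j}\quad(j\le3).$$

(b) $|P-P_k|\le Cr_k^s$, and $\Gamma$ is within Hausdorff distance $r_k$ of $\Gamma_k$. Outside the $k$-cells, $P=P_k$ and $\Gamma=\Gamma_k$.

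(c) $\Gamma_k$ is $c_*\rho_k$-regular, and $P_k=Q_{\Gamma_k}$ within distance $c_*\rho_k$ of $\Gamma_k$.

**Proof.** Part (b) is immediate from the construction.

For (c), we show by induction that the claim holds for $\Gamma_{k+1}$ with the larger radius $c_*r_k$. All copies of $\Gamma_*$ are homothetic, so tangents stay in $V$ and the derivative bounds scale correctly. Any ball of radius $r_k/4$ either lies in a $k$-cell or misses all half $k$-cells. In the first case Lemma 3(b) applies. In the second case nothing has changed at this stage.

For (a), a point lying in cells of every level belongs to $\Gamma$, and $P_k$ and $\nabla P_k$ tend to zero there. Suppose instead that $x$ lies in a $k$-cell $B(z,r_k)$ but in no $(k+1)$-cell. Near $x$, the function $P$ is the rescaled copy of $P_*$. By Lemma 3(b,c) and compactness, $P_*$ satisfies the claimed estimates on $B_1$, with the distance to $\Gamma_*$ in place of $\delta$.

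It remains to compare distances. The sets $\Gamma$ and $\Gamma_{k+1}$ differ only inside half $(k+1)$-cells, and each of these meets both sets. Since $x$ is outside the full cells, its distances to the two sets agree within a factor of $3$.

The curves $\Gamma_{k+1}$ and $z+r_k\Gamma_*$ agree in $B(z,2r_k)$ and meet $B(z,r_k)$. So the distances from $x$ to them agree within a factor of $2$. Points outside $B_1$ are treated in the same way, using $P_0$. ∎

We also need a regularity fact. Suppose $h\in C^1(\Omega)$ has $\nabla h=0$ on $\Gamma$, is smooth off $\Gamma$, and satisfies $|D^jh|\le C\delta^{s-j}$ there for $j=1,2,3$. Then $\nabla h$ is Lipschitz along segments in $\Omega$. If $s>2$, then $D^2h$ exists, vanishes on $\Gamma$, and is $(s-2)$-Hölder along such segments.

Indeed, if $|x-x'|\le\delta(x)/2$, integrate the next derivative along the segment. Otherwise both points have $\delta\le3|x-x'|$, and the pointwise bounds suffice. In particular, (4) holds for $P$ with a constant independent of $J$.

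### The height

Let $S$ be smooth, equal to $0$ on $(-\infty,-\frac12]$ and to $1$ on $[\frac12,\infty)$, with $S'>0$ in between. On the part of $\Omega$ around the segment $[-10v_0,10v_0]$, write $u=\langle v_0,x\rangle$. Conditions on $u$ below refer only to this cylinder. Put $W_0=S(u)-S(u-5)$ on the cylinder, and $W_0=0$ elsewhere in $\Omega$.

For each ratio $\varrho\in\{\lambda,\vartheta\lambda\}$, choose a smooth $W_\varrho:\mathbb R^d\to[0,1]$ such that:

- $W_\varrho=S(\langle v_0,x\rangle)$ outside $B_{3/4}$;
- $W_\varrho=\big[i-1+S(\langle v_0,x-z_i\rangle/\varrho)\big]/M$ near $B(z_i,\varrho)$;
- near the $M+1$ successive closed arcs of $\Gamma_*$ outside the interiors of these balls, $W_\varrho$ takes the constant values $0,1/M,\dots,1$.

These prescriptions agree on overlaps, so a partition of unity produces such a function.

Inductively, on the $q$th $k$-cell along the curve,
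$$W_k=M^{-k}\big[q-1+S(\langle v_0,x-z\rangle/r_k)\big].$$
Obtain $W_{k+1}$ by replacing the last term in the bracket with $W_\varrho((x-z)/r_k)$, where $\varrho=r_{k+1}/r_k$. Since $M^{-k}/r_k\le C_Jr_k^{s-1}$, the functions $W_k$ converge in $C^1$ to some $W:\Omega\to[0,1]$.

Cut $\Omega$ along the disc $\{u=5\}$. Let $U=W$, except that $U=1$ for $4\le u<5$ and $U=0$ for $5<u\le6$. Extend $\nabla U$ by zero across the cut. Then $\nabla U=0$ on $\Gamma$, and
$$\nabla W=\nabla U-S'(u-5)v_0,\qquad|D^jU|\le C_J\delta^{s-j}\ \text{ off }\Gamma\quad(j=1,2,3).\tag{10}$$
To see the bound, take a point in a $k$-cell but in no $(k+1)$-cell. The $j$th derivative there is at most $C_Jr_k^{s-j}$, and it vanishes unless $c_Jr_k\le\delta\le2r_k$. Outside $B_1$, the derivatives are bounded and vanish near $\Gamma$.

Let $\chi$ be a smooth cutoff, compactly supported in $\Omega$ and equal to $1$ on the tube of radius $4$. Define
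$$f_*=\chi\,(P+\epsilon W)+(1-\chi)\sqrt{1+|x|^2}.$$
This function is coercive and has minimum zero. By the regularity fact, it lies in $\mathcal S_s$ for some Lipschitz constant.

### Confinement of the iterates

Choose $p_0\in(0,1)$ so that $\delta\le1/10$ on $K=\{x\in\Omega:P(x)\le p_0\}$. The set $K$ contains $\{f_*\le p_0\}$.

Consider a step of ZO-ProxGD on $f_*$ with $x_t\in K$ and $\mu_t\le1/10$. By (4) and (10),
$$x_{t+1}=x_t'+\sigma_tv_0,\qquad x_t'=x_t-\eta\big(\hat\nabla_{\mu_t}P(x_t)+\zeta_t\big),\qquad|\zeta_t|\le\epsilon_1\big(\delta(x_t)+\mu_t\big)^{s-1}.\tag{11}$$
Here $\epsilon_1=C_J\epsilon$ can be made as small as we like by choosing $\epsilon\le1$ after $J$. Also $0\le\sigma_t\le C\eta$, and $\sigma_t=0$ unless $|u(x_t)-5|<\frac12$.

For small $\eta$, the path $x_t\to x_t'\to x_{t+1}$ has length less than $\frac14$. The translation by $\sigma_tv_0$ therefore takes place in a straight part of the valley, and $P(x_{t+1})=P(x_t')$.

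**Lemma 5.** Suppose $\eta$, $\epsilon_1$ and $\mu_0$ are small enough, independently of $J$, and that $x_0\in K$. Then all iterates stay in $K$. If $\nu<1$ and $\mu_t\le\nu$ for all $t\ge t_0$, then
$$\delta(x_t)\le C\nu\quad\text{for all }t\ge t_0+T(\nu),\qquad T(\nu):=\lceil C\eta^{-1}\nu^{2-s}\log(1/\nu)\rceil .$$

**Proof.** Suppose first that $\delta(x_t)\ge C_2\mu_t$, for a large constant $C_2$. By (4) and Lemma 4(a), the direction in (11) differs from $\nabla P(x_t)$ by at most $|\nabla P(x_t)|/4$. So $P$ decreases by at least $\frac\eta2|\nabla P(x_t)|^2$.

Otherwise $|x_t'-x_t|\le\mu_t$, and so $P(x_t')\le C_3\mu_t^s$ for some $C_3\ge1$. In both cases,
$$P(x_{t+1})\le\max\big\{P(x_t)-c\eta P(x_t)^{2-2/s},\ C_3\mu_t^s\big\}.$$
This proves that $K$ is invariant when $C_3\mu_0^s\le p_0$.

After time $t_0$, each step either brings $P$ to at most $C_3\nu^s$ or multiplies it by at most $1-c\eta\nu^{s-2}$. Once $P\le C_3\nu^s$, it stays so. ∎

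### Proof of Theorem 3

For marked $k$, put $\nu_k=\sqrt\vartheta\,\rho_k$, so that $r_k=\sqrt\vartheta\,\nu_k$. The $\nu_k$ form a geometric sequence with ratio $M^{-J/s}<\frac12$. Let $n_k$ be the number of times $t$ with $\mu_t\in[\nu_k/2,\nu_k]$.

We first treat any positive nonincreasing sequence with small $\mu_0$ and
$$\sum_{k\text{ marked}}n_k\nu_k^{2s-2}=\infty.\tag{12}$$
We claim that every run from $K$ visits $\Sigma=\{|u-5|\le\frac14\}$ infinitely often. This gives the conclusion for $f_*$, because on $\Sigma\cap K$,
$$f_*\ge\epsilon\big(1-S(\tfrac14)\big)>0,\qquad\langle\nabla f_*,v_0\rangle=-\epsilon S'(u-5)\le-c\epsilon .$$

Suppose the claim fails. After discarding finitely many steps, the run never visits $\Sigma$, so no step crosses the cut. We show that $U(x_t)$ is unbounded, which is impossible since $0\le U\le1$.

**Step 1: progress at a marked level.** Let $t_k$ be the first time with $\mu_t\le\nu_k$, and put $t_k'=t_k+T(\nu_k)$. For $t\ge t_k'$, use the tubular coordinates of $\Gamma_k$, with arclength $\theta_k$ measured from the cut. Lemmas 4(b) and 5 give
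$$R\le C\nu_k=C\sqrt\vartheta\,\rho_k,\qquad|x_t'-x_t|\le C\nu_k .$$
Write $\Lambda_t^k=\Lambda_{\mu_t}(x_t)$ for the progress function of $\Gamma_k$. Neither the translation in (11) nor a decrease of $\mu$ can decrease it. Using (9), fix $J$ so large that $\vartheta<\frac14$ and, for all $t\ge t_k'$,
$$R\le\min\{\epsilon_0c_*,\tfrac18\}\rho_k,\qquad|\Lambda_t^k-\theta_k(x_t)|\le\frac{\rho_k}4,\qquad\Lambda_{t+1}^k\ge\Lambda_t^k-\frac{\rho_k}4.\tag{13}$$

Suppose in addition that $\mu_t\in[\nu_k/2,\nu_k]$. Then $r_k\le\mu_t$, so $\delta+\mu_t\le3R$. By Lemma 4(b),
$$|\hat\nabla_{\mu_t}(P-P_k)(x_t)|\le Cr_k^s/\mu_t\le C\vartheta^{s/2}R^{s-1}.$$
Take $J$ large and then $\epsilon$ small, so that $C\vartheta^{s/2}+9\epsilon_1\le\epsilon_0$. Lemmas 2 and 4(c) now give
$$\Lambda_{t+1}^k\ge\Lambda_t^k+c\eta\nu_k^{s-1}.\tag{14}$$

The function $\Lambda^k$ is bounded on the cut tube, so every $n_k$ is finite. By (12), $\mu_t\to0$, and every $t_k$ is finite.

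**Step 2: progress is not undone at smaller radii.** For $z\in Z_k$, call the number $\theta_k(z)-\rho_k$ a *gate*. Let $N_t^k$ count the gates that are at most $\Lambda_t^k$.

Suppose $t\ge t_k'$ and $\Lambda_t^k$ is within $\rho_k/4$ of the gate of $z$. By (13), the nearest point to $x_t$ on $\Gamma_k$ is $z-av_0$ for some $a\in[\rho_k/2,3\rho_k/2]$. This point and all query points lie in $B(z,2\rho_k)\setminus B(z,r_k)$.

Hence $P=P_k$ at the query points, and $\delta(x_t)\le|y|$. Lemma 2 gives $\Lambda_{t+1}^k\ge\Lambda_t^k$, however small $\mu_t$ is. By the last inequality in (13), no gate is ever crossed downward. So $N_t^k$ is nondecreasing for all $t\ge t_k'$.

**Step 3: gates measure height.** Let $p$ be the nearest point to $x_t$ on $\Gamma_k$, and let $q$ count the centers in $Z_k$ that precede $p$. Centers are at least $4\rho_k$ apart, so $|N_t^k-q|\le1$.

By construction, $|U(p)-qM^{-k}|\le M^{-k}$. By (10), $|U(x_t)-U(p)|\le C_J\rho_k^s$. Therefore
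$$|U(x_t)-M^{-k}N_t^k|\le C_JM^{-k}\qquad(t\ge t_k').\tag{15}$$

**Step 4: long arcs contain many gates.** Consider an arc of the cut curve $\Gamma_k$ that contains $q$ centers of $Z_k$. For $j\le k$, each $j$-cell meets $\Gamma_k$ in a subarc containing $M^{k-j}$ such centers. So our arc meets at most $qM^{j-k}+2$ of the $j$-cells.

For $j<k$, the part of $\Gamma_k$ in a $j$-cell but outside its children has length at most $Cr_j$. The part in a $k$-cell has length $2r_k$. The length of the arc is therefore at most
$$C+C\sum_{j\le k}(qM^{j-k}+2)r_j\le C_J(qr_k+1),\tag{16}$$
because $M^jr_j$ is comparable to $M^{j(1-1/s)}$, with constants depending on $J$.

**Step 5: summation.** Put $t_k''=\max(t_k',t_k+n_k)$. Then $t_k'\le t_k''\le t_{k+J}'$. Between $t_k'$ and $t_k''$, (14) increases $\Lambda^k$ by at least $c\eta\nu_k^{s-1}(n_k-T(\nu_k))$.

Apply (16) to the interval traversed by $\Lambda^k$, shifted by $\rho_k$. Since $M^{-k}=r_k^s$,
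$$M^{-k}\big(N^k_{t_k''}-N^k_{t_k'}\big)\ge c_J\eta\nu_k^{2s-2}\big(n_k-T(\nu_k)\big)-r_k^{s-1}.$$
Also $\eta\nu_k^{2s-2}T(\nu_k)\le C\nu_k^{s-1}$. Step 2 and (15) now give
$$U(x_{t_{k+J}'})-U(x_{t_k'})\ge c_J\eta\,n_k\nu_k^{2s-2}-C_J\nu_k^{s-1}.$$
Sum over marked $k$. The error terms form a convergent geometric series, and the main terms diverge by (12). This contradicts $0\le U\le1$ and proves the claim.

**Step 6: rescaling.** Let $f(x)=aD^2f_*(x/D)$. Then $x_t/D$ is a run on $f_*$ with step size $a\eta$ and radii $\mu_t/D$. Choose $a$ so small that $\nabla f$ is $L$-Lipschitz and $a\eta$ meets the requirements above.

The windows $[\nu_k/2,\nu_k]$ are periodic on a logarithmic scale. So finitely many consecutive large powers of two can be chosen as values of $D$ such that the sets $\bigcup_k[D\nu_k/2,D\nu_k]$ together cover $(0,\mu_0]$. Since $\sum\mu_t^{2s-2}=\infty$, the radii $\mu_t/D$ satisfy (12) for one of these values. This proves the first assertion.

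For the second, take $D=1$ and $\mu_t\equiv\nu_k$ for any large marked $k$. Then $n_k=\infty$, so (12) holds. ∎

## A.4 Analysis of the Quartic Counterexample

We prescribe a trajectory and then interpolate a convex regularizer along it. The finite-difference error of a quartic keeps two coordinates rotating. This motion separates the iterates enough for the regularizer to reproduce a run from Theorem 3 in other coordinates.

**Proof of Theorem 4.** Rescale $F$ as in Step 6. It then suffices to treat $\eta\le1$ and $\mu_0\le1$, with a Lipschitz constant depending only on $d$. All constants $c,C$ below depend only on $d$.

Put $a=1+1/\eta$, and write $x=(p,u,z)\in\mathbb R^2\times\mathbb R^3\times\mathbb R^{d-5}$. For small $\epsilon>0$, let
$$f(x)=-\tfrac12|x|^2+\epsilon q(p),\qquad q(p)=p_1^3p_2-p_1p_2^3 .$$
With $p^\perp=(-p_2,p_1)$, direct expansion gives
$$\hat\nabla_\mu f(x)=\nabla f(x)-\epsilon\mu^2(p^\perp,0,0).$$

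**Step 1: the rotating block.** Let $\psi_1(p)=\frac14|p|^2-\epsilon q(p)$ on the unit disc, and $+\infty$ outside it. This function is $\frac14$-strongly convex for small $\epsilon$. From now on, $p_t$ denotes the ZO-ProxGD iterates for this block, started on the unit circle. Their optimality condition is
$$a(p_{t+1}-p_t)-\epsilon\big(\nabla q(p_{t+1})-\nabla q(p_t)\big)=\epsilon\mu_t^2p_t^\perp+(\tfrac12-\lambda_t)p_{t+1},\tag{17}$$
where $\lambda_t\ge0$, and $\lambda_t=0$ unless $|p_{t+1}|=1$.

Suppose $|p_t|=1$. If $\mu_t$ were zero, $p_t$ would be a fixed point. Nonexpansiveness therefore gives $|p_{t+1}-p_t|\le\eta\epsilon\mu_t^2$. All terms of (17) except the last are then $O(\epsilon)$. This forces $\lambda_t>0$, and so $|p_{t+1}|=1$.

Let $\alpha_t$ be the signed angle from $p_t$ to $p_{t+1}$. Pairing (17) with $p_{t+1}^\perp$ gives
$$a\sin\alpha_t=\epsilon\mu_t^2\big(\cos\alpha_t+O(\epsilon)\big).$$
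For small $\epsilon$, it follows that
$$\tfrac12\epsilon\mu_t^2\le a\alpha_t\le2\epsilon\mu_t^2.\tag{18}$$

**Step 2: separating successive turns.** Put $\tau_0=(a/\epsilon)^2$ and $\tau_{t+1}=\tau_t+\alpha_t$, so that $\tau_t\le\tau_0+t$. Fix a smooth bi-Lipschitz embedding of $S^1\times S^1\times[0,1]$ into $\mathbb R^3$, as a thickened torus. For $\tau\ge1$, let $u(\tau)$ be the image of
$$\big(e^{i\tau^{1/2}},\ e^{i\tau^{1/4}},\ \tau^{-1/4}\big).$$
Then
$$|u'(\tau)|\le C\tau^{-1/2},\qquad|u(\tau')-u(\tau)|\ge c\tau^{-1/2}\quad(\tau'\ge\tau+1).\tag{19}$$
For the second bound, use the first coordinate if $\tau'^{1/2}-\tau^{1/2}\le\pi$. Otherwise use the second if $\tau'^{1/4}-\tau^{1/4}\le\pi$. In the remaining case, the third coordinates differ by at least $\tau^{-1/4}-(\tau^{1/4}+\pi)^{-1}\ge c\tau^{-1/2}$.

Set $u_t=u(\tau_{t+1})$ and $w_t=\min(\alpha_t,\tau_t^{-1/2})$. We claim that
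$$|(p_t,u_t)-(p_{t'},u_{t'})|\ge c_0w_t\qquad(t'\ne t).\tag{20}$$
If $|\tau_t-\tau_{t'}|\le2$, the $p$ coordinates give this, since $\alpha_{t-1}\ge\alpha_t/4$ by (18). Otherwise $|\tau_{t+1}-\tau_{t'+1}|\ge1$, and (19) applies.

**Step 3: the climbing block.** Define the schedule
$$\nu_t=\epsilon\min\big\{\epsilon\mu_{t+1}^2/(2a),\ (\tau_0+t+1)^{-1/2}\big\}\le\epsilon w_{t+1}.$$
By Cauchy condensation, $\sum_k2^k\mu_{2^k}^4=\infty$. Hence $\sum_k\min(2^k\mu_{2^k}^4,1)=\infty$, and condensation again gives $\sum_t\nu_t^2=\infty$.

Apply Theorem 3 in dimension $d-5\ge3$, with $s=2$ and $L=\frac14$. It gives a function $h$ and a bounded sequence
$$z_{t+1}=z_t-\eta\hat\nabla_{\nu_t}h(z_t),\qquad\limsup_t|\nabla h(z_t)|>0 .$$
Let $\phi=\frac12|z|^2-\eta h$. This function is $(1-\eta/4)$-strongly convex and has a $(1+\eta/4)$-Lipschitz gradient. With $\phi^*$ its convex conjugate, put
$$\psi_3(z)=a\phi^*(z)-\frac{|z|^2}{2\eta}.$$
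Then $\psi_3$ is strongly convex with modulus $a/(1+\eta/4)-1/\eta\ge\frac35$. By (4), $|z_{t+1}-\nabla\phi(z_t)|\le C\eta\nu_t$. Since $\nabla\phi^*=(\nabla\phi)^{-1}$ is $\frac43$-Lipschitz,
$$|z_t-\nabla\phi^*(z_{t+1})|\le C\eta\nu_t.\tag{21}$$

**Step 4: interpolation.** Let $x_t=(p_t,u_t,z_t)$ and $\psi_0(x)=\psi_1(p)+\frac12|u|^2+\psi_3(z)$. The function $\psi_0$ is $\frac14$-strongly convex. For $t\ge1$, put
$$\xi_t=a\big(0,\ u_{t-1}-u_t,\ z_{t-1}-\nabla\phi^*(z_t)\big).$$
Substituting block by block shows that
$$\frac{x_t-x_{t+1}}\eta-\hat\nabla_{\mu_t}f(x_t)\in\partial\psi_0(x_{t+1})+\xi_{t+1}.\tag{22}$$

By (19), the second block of $\xi_t$ has norm at most $Ca\alpha_t\tau_t^{-1/2}$. This is at most $C\epsilon w_t$, because $a\alpha_t\le2\epsilon$ and $a\tau_t^{-1/2}\le\epsilon$. By (21) and $a\eta\le2$, the third block obeys the same bound.

Let $\chi$ be smooth, supported in the unit ball, and equal to $1$ near zero. Define
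$$\psi_4(x)=\sum_{t\ge1}\langle\xi_t,x-x_t\rangle\,\chi\Big(\frac{3(x-x_t)}{c_0w_t}\Big).$$
By (20), the summands have disjoint supports. Each has Hessian bounded by $C\epsilon$. The series converges in $C^1$ because $w_t\to0$. Hence $\nabla\psi_4$ is $C\epsilon$-Lipschitz, and $\nabla\psi_4(x_t)=\xi_t$.

Choose $\epsilon$ with $C\epsilon\le\frac14$, so that $\psi_0+\psi_4$ is convex. Let $\psi$ be this function plus the indicator of a ball $B_r$ that contains every $x_t$ in its interior. By (22), $(x_t)$ is exactly the ZO-ProxGD run for $(f,\psi)$. Nonexpansiveness gives
$$|g_\eta(x_t)|\ge\frac{|z_{t+1}-z_t|}\eta-\epsilon\mu_t^2\ge|\nabla h(z_t)|-o(1),$$
so $\limsup_t|g_\eta(x_t)|>0$.

Finally, multiply $q$ by a fixed cutoff equal to $1$ on $|p|\le2$. Then multiply the resulting loss by $\chi_1(x/(r+1))$, where $\chi_1$ is a fixed cutoff equal to $1$ on $B_1$. This changes no value within distance $1$ of $\operatorname{dom}\psi$. The new loss is smooth and compactly supported, and its Hessian is bounded by a constant depending only on $d$. ∎
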